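# INSTANCE-WISE LOWER BOUNDS FOR FULL-NEWTON STEP INTERIOR-POINT ALGORITHMS BASED ON POWER TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anane, Khaldi and Achache gave an $\mathscr O(\sqrt n\log\frac n\varepsilon)$ iteration bound for a full-Newton step algorithm based on the transformation $t^{3/2}$. We study how much can be gained from other barrier updates. First, we allow arbitrary updates, but require each full step to end within proximity $\tau\le\sqrt n/2$ of its target. On every linear optimization problem satisfying the interior-point condition, the least number of iterations from a central start is then asymptotic to $\kappa\log\frac1\varepsilon$ as $\varepsilon\to0$. The constant $\kappa$ is explicit and depends only on $n$ and $\tau$, and $\kappa\sim\sqrt{3/(8\tau)}\,n^{1/4}$ for fixed $\tau$. For large $n$, the same exponent $1/4$ holds for every $t^q$ with $q\ge\frac12$, $q\ne1$. Second, we drop the proximity condition and use a constant update parameter. For $q>1$, on every problem with a nondegenerate optimal basis, the number of iterations needed for a fixed small accuracy tends to infinity as convergent inputs approach a non-convergent one, although all their iterates are strictly feasible. This cannot happen for a concave transformation.

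**Keywords.** Algebraically equivalent transformation; Full-Newton step; Interior-point algorithm; Linear optimization; Lower bound.

**2020 Mathematics Subject Classification.** 90C51, 90C05.

## 1. INTRODUCTION

We study the linear optimization (LO) problem

$$\min_x\{c^Tx: Ax=b,\ x\ge0\} \tag{$\mathscr P$}$$

together with its dual

$$\max_{(y,z)}\{b^Ty: A^Ty+z=c,\ z\ge0\}, \tag{$\mathscr D$}$$

where $A\in\mathbb R^{m\times n}$ has full row rank.

Full-Newton step methods solve this pair by alternating a reduction $\mu:=(1-\theta)\mu$ of the barrier parameter with one undamped Newton step; see Roos et al. [12]. Darvay [4] obtained a new direction by applying $\psi(t)=\sqrt t$ to the centering equations before linearizing them. This device is called an algebraically equivalent transformation (AET). Haddou et al. [7] later treated a class of concave functions, and Kheirfam and Nasrollahi [8] treated the integer powers of $\sqrt t$. Recently, Anane et al. [2] analyzed the convex function $\psi(t)=t^{3/2}$ with $\theta=1/(10\sqrt{2n})$. In their experiments, they also ran full steps with values of $\mu_0$ that violate the proximity condition, and they attributed the slow convergence to the small value of $\theta$. It is therefore natural to ask how far $\theta$ and $\mu_0$ can be pushed.

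For the classical direction $\psi(t)=t$, McShane [10] and Gonzaga [6] obtained superlinear convergence by taking large updates, subject to the new iterate being close to its target. The known lower bounds for interior-point methods, such as those of Todd and Ye [13], Deza et al. [5], Allamigeon et al. [1] and Zong et al. [15], hold on specially constructed problems. Mizuno et al. [11] met the order $n^{1/4}$ as an anticipated upper estimate under a probabilistic hypothesis. For affine scaling methods, Mascarenhas [9] gave an example of non-convergence, and Bruin et al. [3] studied chaotic behavior.

In this paper, we prove two lower bounds for $\psi(t)=t^q$ that need no specially constructed problem. To our knowledge, both are new.

The first concerns runs in which every full step ends within proximity $\tau$ of its target. For $q\ge\frac12$, $q\neq1$ and $\tau/\sqrt n$ small enough, we find the best asymptotic rate of such runs exactly (Theorem 3.1). It is the same on all problems satisfying the interior-point condition, degenerate or not. Thus, on a fixed problem, the coefficient $\sqrt n$ of $\log\frac1\varepsilon$ in [2] can be lowered to order $n^{1/4}$, and on no problem can it be lowered further. The upper bound involves an initial phase whose length depends on the data, so it is not a better worst-case bound.

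The second concerns runs with constant $\theta$ and no proximity condition. Let $q>1$, and let the problem have a nondegenerate optimal basis. Vary $\theta$, $\mu_0$ or the starting point continuously until the algorithm first fails. We show that the iteration count becomes unbounded before positivity is lost, and that the stopping test of [2] then accepts points whose duality gap exceeds a fixed constant (Theorems 4.1 and 4.2). Among the positive powers, this happens exactly for $q>1$.

Section 2 describes the directions and the algorithm. Sections 3 and 4 prove the two results. Section 5 applies them to examples, one of which is a test problem of [2], and Section 6 lists open questions.

Products, quotients, powers and functions of vectors are taken coordinatewise. We write $e$ for the all-one vector, $e_i$ for the unit vectors, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms. For an index set $I$, the vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere.

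## 2. FULL-NEWTON STEP ALGORITHMS FOR LO BASED ON POWER TRANSFORMATIONS

We omit $y$, which is determined by $z$. Let $\mathscr F^0$ be the set of strictly feasible pairs, that is, of pairs $(x,z)>0$ with $Ax=b$ and $c-z\in\operatorname{range}A^T$. We always assume the following.

- **Interior-point condition (IPC).** The set $\mathscr F^0$ is nonempty.

**2.1. Central path for LO.** We use two standard facts [12]. For each $w>0$, exactly one pair in $\mathscr F^0$ satisfies $xz=w$, and the pairs with $w=\mu e$ form the central path. Also, there is an optimal pair $(x^*,z^*)$ with $x^*z^*=0$ and $x^*+z^*>0$.

If $(x,z)$ and $(\hat x,\hat z)$ satisfy the equality constraints, then $(x-\hat x)^T(z-\hat z)=0$. Hence

$$x^Tz=\hat z^Tx+\hat x^Tz-\hat x^T\hat z. \tag{2.1}$$

**2.2. Search directions for LO.** Let $(x,z)\in\mathscr F^0$, let $\mu>0$ be the target, and put $v=\sqrt{xz/\mu}$. For a function $\psi$ with $\psi'>0$, define

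$$N(t)=t+\frac{\psi(1)-\psi(t)}{\psi'(t)},\qquad \nu=\mu N(v^2),\qquad h=\nu-xz.$$

Newton's method for $\psi(xz/\mu)=\psi(e)$ gives the system

$$A\Delta x=0,\qquad \Delta z\in\operatorname{range}A^T,\qquad z\Delta x+x\Delta z=h. \tag{2.2}$$

With $x_+=x+\Delta x$ and $z_+=z+\Delta z$, its last equation can be written as

$$zx_++x\Delta z=\nu,\qquad xz_++z\Delta x=\nu,\qquad\text{or}\qquad zx_++xz_+=\nu+xz. \tag{2.3}$$

Put $d_x=v\Delta x/x$, $d_z=v\Delta z/z$ and $p_v=(N(v^2)-v^2)/v$. Let $\Pi$ be the orthogonal projection onto $\{v\xi/x:A\xi=0\}$. Its kernel is $\{v\zeta/z:\zeta\in\operatorname{range}A^T\}$, so $d_x=\Pi p_v$ and $d_z=p_v-\Pi p_v$. The step is strictly feasible if and only if $v+d_x>0$ and $v+d_z>0$. In any case,

$$\frac{x_+z_+}{\mu}=N(v^2)+d_xd_z,\qquad x_+^Tz_+=e^T\nu. \tag{2.4}$$

Unless stated otherwise, $\psi(t)=t^q$ with $q>0$, and $\lambda=1-1/q$. Then

$$N(t)=\lambda t+\frac{t^{1-q}}q,\qquad N'(t)=\lambda(1-t^{-q}),\qquad N''(t)=(q-1)t^{-q-1}.$$

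We use the proximity measure

$$\delta(xz;\mu)=q\|p_v\|=\|v^{1-2q}-v\|,$$

which is that of [4] for $q=\frac12$ and that of [2] for $q=\frac32$.

| $\psi(t)$ | $p_v$ | $N(t)$ |
|---|---|---|
| $\sqrt t$ (Darvay [4]) | $2(e-v)$ | $2\sqrt t-t\le1$ |
| $t$ (Roos et al. [12]) | $v^{-1}-v$ | $1$ |
| $t^{3/2}$ (Anane et al. [2]) | $\frac23(v^{-2}-v)$ | $\frac t3+\frac2{3\sqrt t}\ge1$ |

**2.3. Generic full-Newton step algorithm for LO.** Given $(x^0,z^0)\in\mathscr F^0$ and targets $\mu_1,\mu_2,\ldots>0$, a *run* obtains $(x^k,z^k)$ from $(x^{k-1},z^{k-1})$ by the full step with target $\mu_k$. We write $g_k=(x^k)^Tz^k$. The run *breaks down* at the first iterate that is not strictly feasible, if there is one.

The following algorithm executes an initial part of the run with $\mu_k=(1-\theta)^k\mu_0$. For $q=\frac32$, it is the algorithm of [2] without the proximity condition on the input.

> **Input:** $(x^0,z^0)\in\mathscr F^0$; $\mu_0>0$; $\theta\in(0,1)$; $\varepsilon>0$.
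>
> Set $(x,z,\mu):=(x^0,z^0,\mu_0)$.
>
> **While** $n\mu\ge\varepsilon$ **do**
> - $\mu:=(1-\theta)\mu$;
> - solve (2.2) and set $(x,z):=(x+\Delta x,z+\Delta z)$.
>
> **Output:** $(x,z)$.

Algorithm 1.

**Lemma 2.1.** *(a) There is $\eta_0>0$ such that, if $\|v^2-e\|\le\eta_0$, then the full step is strictly feasible and $\|x_+z_+/\mu-e\|\le\frac14\|v^2-e\|$.*

*(b) Let $q=\frac32$, $x^0z^0=\mu_0e$ and $\mu_k=(1-\theta)^k\mu_0$ with $0<\theta\le1/(10\sqrt{2n})$. Then the run never breaks down, and $g_k\le2n\mu_k$.*

*Proof.* We have $\|d_x\|,\|d_z\|\le\|p_v\|=\mathscr O(\|v^2-e\|)$, $N(1)=1$ and $N'(1)=0$. So (a) follows from (2.4).

For (b), we use [2, Lemmas 3.3, 3.5 and 3.6]: if $\delta=\delta(xz;\mu)\le1$, then the step is strictly feasible, $\delta(x_+z_+;\mu)\le0.81\delta^2$ and $x_+^Tz_+\le2n\mu$. By the triangle inequality,

$$\delta(xz;(1-\theta)\mu)\le\delta(xz;\mu)+\Big(\frac1{\sqrt{1-\theta}}-(1-\theta)\Big)\|v\|\le\delta(xz;\mu)+2\theta\|v\|.$$

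Hence $\delta(x^kz^k;\mu_{k+1})\le\frac12$ holds for $k=0$. It is preserved because $0.81/4+0.2<\frac12$. $\square$

## 3. COMPLEXITY ANALYSIS UNDER THE PROXIMITY CONDITION

Fix $\tau>0$. We call a run *tracking* if it does not break down and

$$\delta(x^kz^k;\mu_k)\le\tau\qquad\text{for all }k\ge1.$$

The targets are arbitrary and may be chosen with full knowledge of the problem. This is the type of condition used in [6, 10].

In this section, $q\ge\frac12$, $q\ne1$ and $\tau<\sqrt n$. We have $\delta^2=\sum_iF(v_i^2)$, where

$$F(t)=t(1-t^{-q})^2,\qquad F'(t)=P(t^{-q}),\qquad P(y)=(1-y)\big(1+(2q-1)y\big).$$

The function $F$ decreases on $(0,1]$ from $F(0+)\ge1$ to $0$, and then increases to $+\infty$. On $[1,\infty)$, the function $N$ increases from $1$ to $+\infty$ if $q>1$, and decreases from $1$ to $-\infty$ if $q<1$. So there are unique numbers $\omega$ and $\gamma$ with

$$nF(\omega)=\tau^2,\quad (q-1)(\omega-1)>0,\qquad N(\gamma)=\omega,\quad\gamma>1. \tag{3.1}$$

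Define

$$\theta^*=1-\frac\omega\gamma=\frac{1-\gamma^{-q}}q.$$

Near $1$, we have $\sqrt{F(t)}\sim q|t-1|$ and $N(t)-1\sim\frac{q-1}2(t-1)^2$. Also $\theta^*\sim\gamma-1$ as $\gamma\to1$. Therefore, for fixed $q$ and $\tau$,

$$\theta^*\sim\sqrt{\frac{2\tau}{q|q-1|}}\;n^{-1/4}\qquad(n\to\infty). \tag{3.2}$$

We assume throughout the section that

$$q>1\ \text{ and }\ \tau\le\frac{\sqrt n}{2q-1},\qquad\text{or}\qquad \tfrac12\le q<1\ \text{ and }\ \theta^*\le\tfrac25. \tag{3.3}$$

This holds for all large $n$. For the values $q=\frac32$ and $\tau=1$ of [2], it means $n\ge4$.

**Lemma 3.1.** *Let $\delta(xz;\mu)\le\tau$ and $a=x^Tz/(n\mu)$. Then $a\le\omega$ if $q>1$, and $a\ge\omega$ if $q<1$.*

*Proof.* We have $P(y)=1+2(q-1)y-(2q-1)y^2$. If $q<1$, then $P$ decreases on $[0,\infty)$, so $F$ is convex.

If $q>1$, put $y_0=1-\frac1{2q-1}$. Then $P\ge1$ on $[0,y_0]$, $P(y_0)=1$, and $P$ decreases on $[y_0,\infty)$. Moreover, $\omega^{-q}\ge y_0$, because

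$$1-\omega^{-q}\le\sqrt{F(\omega)}=\frac\tau{\sqrt n}\le\frac1{2q-1}.$$

In both cases, $(F'(t)-F'(\omega))(t-\omega)\ge0$ for all $t>0$. Hence $F(t)\ge F(\omega)+F'(\omega)(t-\omega)$. Summing over $t=v_i^2$ gives

$$\tau^2\ge\tau^2+nF'(\omega)(a-\omega).$$

The claim follows, since $F'(\omega)$ has the sign of $q-1$. $\square$

The next lemma limits the progress of any single step.

**Lemma 3.2.** *If a full step with target $\mu$ is strictly feasible and $\delta(x_+z_+;\mu)\le\tau$, then $x_+^Tz_+\ge(1-\theta^*)\,x^Tz$.*

*Proof.* Put $a=x^Tz/(n\mu)$ and $a_+=x_+^Tz_+/(n\mu)$. By (2.4), these are the means of $v_i^2$ and of $N(v_i^2)$.

If $q>1$, then $N$ is convex. Jensen's inequality and Lemma 3.1 give $N(a)\le a_+\le\omega=N(\gamma)$, so $a\le\gamma$. As $N(t)/t$ is decreasing,

$$\frac{a_+}a\ge\frac{N(a)}a\ge\frac{N(\gamma)}\gamma=1-\theta^*.$$

If $q<1$, then $N$ is concave, and $N(a)\ge a_+\ge\omega=N(\gamma)$. Again $a\le\gamma$, and $a_+/a\ge\omega/\gamma=1-\theta^*$. $\square$

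To show that this rate can be approached on every problem, let $I$ and $J$ be the supports of $x^*$ and $z^*$. They partition $\{1,\dots,n\}$. The following estimate is essentially that of Ye et al. [14], and we include its short proof.

**Lemma 3.3.** *If the coordinates of $v$ lie in a fixed compact subset of $(0,\infty)$, then $\Pi v=v_J+\mathscr O(\mu)$. The constant depends only on this subset and on the problem.*

*Proof.* By (2.1), $x^Tz^*+z^Tx^*=x^Tz=\mathscr O(\mu)$. So $x_J$ and $z_I$ are $\mathscr O(\mu)$. Since $xz=\mu v^2$, the numbers $x_i$ for $i\in I$ and $z_i$ for $i\in J$ are bounded away from zero.

The vector $x_J=(x-x^*)_J$ lies in the image of the linear map $\xi\mapsto\xi_J$ on $\ker A$. A fixed right inverse of this map gives $\xi\in\ker A$ with $\xi_J=x_J$ and $\xi=\mathscr O(\mu)$. Then $v\xi/x=v_J+\mathscr O(\mu)$ lies in the range of $\Pi$. In the same way, some vector $v_I+\mathscr O(\mu)$ lies in the kernel of $\Pi$. Applying $\Pi$ to $v=v_I+v_J$ gives the result. $\square$

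**Lemma 3.4.** *Let $0<\theta<\theta^*$ and $\gamma_\theta=(1-q\theta)^{-1/q}$. For every sufficiently small $r>0$, there is $\bar\mu>0$ with the following property. If $\mu\le\bar\mu$ and $\|xz/\mu-\gamma_\theta e\|\le r$, then the full step with target $\mu$ is strictly feasible, and*

$$\Big\|\frac{x_+z_+}{(1-\theta)\mu}-\gamma_\theta e\Big\|\le r.$$

*Proof.* Write $v^2=\gamma_\theta e+f$, where $\|f\|\le r$. The constants below are independent of $r\le\frac12$ and $\mu\le1$. Since $N(\gamma_\theta)=(1-\theta)\gamma_\theta$ and $N'(\gamma_\theta)=(q-1)\theta$,

$$N(v^2)=(1-\theta)\gamma_\theta e+(q-1)\theta f+\mathscr O(r^2). \tag{3.4}$$

Expanding $p_v=v(v^{-2q}-e)/q$ gives

$$p_v=-\theta v+\tilde p,\qquad \tilde p=-(1-q\theta)\gamma_\theta^{-1/2}f+\mathscr O(r^2).$$

By Lemma 3.3,

$$d_x=-\theta v_J+\Pi\tilde p+\mathscr O(\mu),\qquad d_z=-\theta v_I+(\tilde p-\Pi\tilde p)+\mathscr O(\mu).$$

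Thus $v+d_x$ and $v+d_z$ are at least $(1-\theta)v-\mathscr O(r+\mu)e$, which is positive for small $r$ and $\mu$. As $v_Iv_J=0$,

$$d_xd_z=-\theta\big(v_I\,\Pi\tilde p+v_J(\tilde p-\Pi\tilde p)\big)+\mathscr O(r^2+\mu).$$

The two vectors in parentheses have disjoint supports, and $\|\Pi\tilde p\|^2+\|\tilde p-\Pi\tilde p\|^2=\|\tilde p\|^2$. Hence

$$\|d_xd_z\|\le\theta\|v\|_\infty\|\tilde p\|+\mathscr O(r^2+\mu)\le\theta(1-q\theta)r+\mathscr O(r^2+\mu).$$

Together with (2.4) and (3.4), this yields

$$\Big\|\frac{x_+z_+}{(1-\theta)\mu}-\gamma_\theta e\Big\|\le Lr+\mathscr O(r^2+\mu),\qquad L=\frac{\theta(|q-1|+1-q\theta)}{1-\theta}.$$

If $q>1$, then $L=q\theta<1$. If $q<1$, then $L\le\frac{3\theta}{2(1-\theta)}<1$ by (3.3). It remains to choose first $r$ and then $\bar\mu$ small enough. $\square$

**3.1. Iteration bound.** Fix a starting point on the central path. Let $K(\varepsilon)$ be the least $k$ such that some tracking run from this point has $g_k\le\varepsilon$.

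**Theorem 3.1.** *Assume (3.3), and put $\kappa=-1/\log(1-\theta^*)$. On every LO problem satisfying IPC, every tracking run, from any starting point, satisfies $g_k\ge(1-\theta^*)^kg_0$. Moreover,*

$$K(\varepsilon)\ge\kappa\log\frac{g_0}\varepsilon\qquad\text{and}\qquad\lim_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}=\kappa.$$

*For fixed $q$ and $\tau$, we have $\kappa\sim\sqrt{q|q-1|/(2\tau)}\;n^{1/4}$ as $n\to\infty$.*

*Proof.* The lower bounds follow from Lemma 3.2, and the last claim follows from (3.2).

For the upper bound, fix $\theta\in(0,\theta^*)$. Then $1<\gamma_\theta<\gamma$. So $(1-\theta)\gamma_\theta=N(\gamma_\theta)$ lies strictly between $1$ and $\omega$, and $nF((1-\theta)\gamma_\theta)<\tau^2$. We can therefore choose $r$ in Lemma 3.4 so small that its conclusion implies $\delta(x_+z_+;\mu)\le\tau$. Let $\bar\mu$ be the corresponding bound.

Choose $\eta\in(0,\eta_0]$ such that $\|v^2-e\|\le\eta$ implies $\delta\le\tau$. Then choose $\theta_0>0$ such that $\|w-e\|\le\eta/4$ implies $\|w/(1-\theta_0)-e\|\le\eta$. We build a run in three phases, starting with $\mu=g_0/n$.

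1. Reduce the target by the factor $1-\theta_0$ at each step, until $\mu\le\bar\mu$.
2. Keep the target fixed until $\|xz/\mu-e\|\le r/\gamma_\theta$.
3. Take the target $\mu/\gamma_\theta$, and reduce it by the factor $1-\theta$ at each later step.

By Lemma 2.1(a), the first two phases are finite and satisfy the tracking condition. Lemma 3.4 applies to the first step of the third phase, and by induction to all later steps. So the run is tracking, and $g_k=\mathscr O((1-\theta)^k)$. Hence

$$\limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}\le-\frac1{\log(1-\theta)}.$$

Now let $\theta\uparrow\theta^*$. $\square$

In particular, under (3.3), no choice of targets gives a tracking run whose gap converges superlinearly, on any problem. This separates the directions of [2] and [4] from the classical one.

## 4. COMPLEXITY ANALYSIS WITHOUT THE PROXIMITY CONDITION

One may try to escape Theorem 3.1 by ignoring $\delta$ and checking only that the iterates stay positive. For concave $\psi$, this check is enough. Indeed, concavity gives $N\le1$, so (2.4) gives

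$$g_k\le n\mu_k\qquad(k\ge1) \tag{4.1}$$

as long as the run has not broken down.

In this section, $q>1$. Then $N\ge1$, and (2.4) reads

$$g_k=\lambda g_{k-1}+\frac{\mu_k^q}q\sum_{i=1}^n(x_i^{k-1}z_i^{k-1})^{1-q}\ \ge\ \max\{\lambda g_{k-1},\,n\mu_k\}. \tag{4.2}$$

Thus an iterate very close to the boundary is followed by a large gap, and the gap can fall by at most the factor $\lambda$ per step.

An *input* is a point $s=(x^0,z^0,\mu_0,\theta)$ of the convex set $\mathscr S=\mathscr F^0\times(0,\infty)\times(0,1)$. Its run has the targets $\mu_k=(1-\theta)^k\mu_0$. We call $s$ *successful* if its run never breaks down and $g_k\to0$.

We assume that the problem has a *nondegenerate optimal basis*. This means that the columns of $A$ indexed by $I$, the support of $x^*$, form a nonsingular square matrix.

**Lemma 4.1.** *There is $\varepsilon_0>0$, depending only on the problem and on $q$, with the following property. If, for some $k\ge1$, the iterates $0,\dots,k-1$ of an input are strictly feasible and $g_k\le2\varepsilon_0$, then the input is successful.*

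*Proof.* Multiplying $x_i$ by a positive constant and dividing $z_i$ by the same constant commutes with (2.2) and preserves $xz$. We may therefore assume that $x^*+z^*=e$.

Put $u=x_J+z_I$ and $U=x_I+z_J$, so that $uU=xz$. Since $I$ is a basis, the equality constraints give $U=e+Mu$ for a fixed matrix $M$. By (2.1), $x^Tz=e^Tu$. Let

$$\beta=\max\{1,\max_{i,j}|M_{ij}|\},\qquad\eta=\frac\lambda{48\beta},\qquad\varepsilon_0=2^{-q}\lambda\eta.$$

We first claim the following. If $(x,z)\in\mathscr F^0$, $x^Tz\le\eta$ and $x_+^Tz_+\le\eta$, then the step is strictly feasible and $x_+z_+\ge\mu e/2$.

Indeed, $U\ge e/2$, and (2.3) gives $Uu_+=\nu-u\Delta U$, where $\nu>0$ and $e^T\nu\le\eta$. With $D=\|\Delta U\|_\infty$, we get $\|u_+\|_1\le2\eta(1+D)$. Hence

$$D\le\beta(\|u_+\|_1+\|u\|_1)\le3\beta\eta+2\beta\eta D.$$

So $D\le6\beta\eta=\lambda/8$, and $|\Delta U|\le\lambda U/4$. Since $\nu\ge\lambda uU$, it follows that $Uu_+\ge\frac34\nu$ and $U_+\ge\frac34U$. Thus $u_+$ and $U_+$ are positive, and $u_+U_+\ge\frac9{16}\nu\ge\mu e/2$. The claim is proved.

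Now let $g_k\le2\varepsilon_0$. By (4.2), $g_{k-1}\le2\varepsilon_0/\lambda\le\eta$ and $n\mu_k\le2\varepsilon_0$. We show by induction that, for all $j\ge k$,

$$(x^j,z^j)\in\mathscr F^0,\qquad x^jz^j\ge\mu_je/2,\qquad g_j\le2^q\varepsilon_0.$$

For $j=k$, this follows from the claim. If it holds for $j$, then (4.2) gives

$$g_{j+1}\le\lambda g_j+\frac{2^{q-1}}q\,n\mu_{j+1}\le2^q\varepsilon_0\le\eta,$$

and the claim applies again. The first of these inequalities also shows that $g_j\to0$. $\square$

For a successful input $s$, define

$$T(s)=\min\{k\ge1:g_k\le\varepsilon_0\}.$$

The next theorem bounds $T(s)$ from below in terms of the distance from $s$ to a failure.

**Theorem 4.1.** *Let $q>1$, and let the problem have a nondegenerate optimal basis. For every compact set $\mathscr C\subset\mathscr S$, there is $C>0$ such that*

$$T(s)^2\ge\frac1C\log\frac1{\|s-s'\|_\infty}$$

*whenever $s\in\mathscr C$ is successful and $s'\in\mathscr C$ is not.*

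*Proof.* Put $T=T(s)$ and $d=\|s-s'\|_\infty$. Primes refer to the run of $s'$. All constants depend only on $\mathscr C$, $q$ and the problem.

We first bound the run of $s$. By (4.2), $g_k\le\lambda^{-T}\varepsilon_0$ for $0\le k\le T$. Applying (2.1) with a fixed $(\hat x,\hat z)\in\mathscr F^0$ shows that all coordinates of these iterates are at most $\exp(\mathscr O(T))$. By compactness, $\mu_k\ge\exp(-\mathscr O(T))$ for $k\le T$. For $k<T$, identity (4.2) gives

$$(x_i^kz_i^k)^{q-1}\ge\frac{\mu_{k+1}^q}{q\,g_{k+1}}\ge\exp(-\mathscr O(T)).$$

Consequently, there is a constant $C_1$ such that $R=\exp(C_1T)$ satisfies

$$(x^k,z^k,\mu_{k+1})\in[2/R,\,R/2]^{2n+1}\qquad(0\le k<T). \tag{4.3}$$

We have $|\mu_k-\mu_k'|=\mathscr O(Td)$ for $k\le T$. Enlarging $C_1$, we may thus also assume that

$$R\ge2,\qquad R\ge e^T(\hat x+\hat z)/\varepsilon_0,\qquad|\mu_k-\mu_k'|\le Rd\quad(k\le T).$$

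Next, the solution of (2.2) is

$$\Delta z=A^T\big(A\operatorname{diag}(x/z)A^T\big)^{-1}A(h/z),\qquad\Delta x=(h-x\Delta z)/z,$$

with $h=(\mu^q(xz)^{1-q}-xz)/q$. These formulas define $(x,z,\mu)\mapsto(x_+,z_+)$ on the whole box $[1/R,R]^{2n+1}$. There, the inverse matrix has norm at most $R^2\|(AA^T)^{-1}\|$. So every factor and its first derivatives are bounded by a fixed power of $R$. The map is therefore Lipschitz on the box in the maximum norm, with constant $R^{C_2}$ for some fixed $C_2\ge1$.

Suppose that $R^{C_2T+2}d\le1$. We show by induction that, for $k\le T$, the $k$-th iterates of $s$ and $s'$ differ by at most $R^{C_2k+1}d$. This is clear for $k=0$. If it holds for some $k<T$, then the triples $(x^k,z^k,\mu_{k+1})$ of the two runs differ by at most $R^{C_2k+1}d\le1/R$. By (4.3), both lie in the box. In particular, the $k$-th iterate of $s'$ is strictly feasible, and the Lipschitz bound gives the assertion for $k+1$.

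By (2.1), we then have

$$g_T'\le g_T+e^T(\hat x+\hat z)/R\le2\varepsilon_0.$$

Lemma 4.1 makes $s'$ successful, which is a contradiction. Hence

$$\log\frac1d<(C_2T+2)C_1T\le C_1(C_2+2)T^2.\qquad\square$$

**4.1. The first failure.** We now follow a continuous family of inputs up to its first unsuccessful member, as in the shooting method for differential equations.

**Theorem 4.2.** *Let $q>1$, and let the problem have a nondegenerate optimal basis. Let $s:[0,1]\to\mathscr S$ be continuous, with $s(0)$ successful and $s(1)$ not. Then there is a least $\sigma_c>0$ for which $s(\sigma_c)$ is not successful, and the following hold.*

*(a) $T(s(\sigma))\to\infty$ as $\sigma\uparrow\sigma_c$.*

*(b) For every sufficiently small $\varepsilon>0$, there is a nonempty interval $(\sigma_\varepsilon,\sigma_c)$ on which Algorithm 1 takes only strictly feasible steps and returns a pair with $x^Tz>\varepsilon_0$.*

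*(c) Exactly one of the following is true for the run of $s(\sigma_c)$.*

- *(i) It never breaks down, and $g_k>2\varepsilon_0$ for all $k\ge1$.*
- *(ii) It breaks down at an iterate $(x^k,z^k)\ge0$ in which both $x^k$ and $z^k$ have a zero coordinate. In this case, the gap $g_{k+1}$ of $s(\sigma)$ tends to infinity as $\sigma\uparrow\sigma_c$.*

*Proof.* Apply Theorem 4.1 with $\mathscr C=s([0,1])$. It shows that the unsuccessful values of $\sigma$ form a closed set, so $\sigma_c$ exists. It also gives (a).

For a fixed small $\varepsilon$, the number of steps of Algorithm 1 is positive and bounded along the path. So (b) follows from (a).

If the run of $s(\sigma_c)$ never breaks down, then Lemma 4.1 gives (i). Suppose instead that it breaks down at step $k$, reaching $(\bar x,\bar z)$. By continuity, $(\bar x,\bar z)$ is the limit of the $k$-th iterates of $s(\sigma)$ as $\sigma\uparrow\sigma_c$. Hence $(\bar x,\bar z)\ge0$, and the set $Z=\{i:\bar x_i\bar z_i=0\}$ is nonempty. By (4.2), $g_{k+1}\to\infty$ as $\sigma\uparrow\sigma_c$.

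The positive vectors $(x^{k+1},z^{k+1})$ are therefore unbounded. Along a subsequence, their normalizations converge to a nonzero pair $(\xi,\zeta)\ge0$ with $\xi\in\ker A$ and $\zeta\in\operatorname{range}A^T$. For $i\notin Z$, the last identity in (2.3) shows that $x_i^{k+1}$ and $z_i^{k+1}$ stay bounded. So $\xi$ and $\zeta$ are supported in $Z$.

Let $(\Delta x,\Delta z)$ be the $k$-th step of the run of $s(\sigma_c)$, and suppose that $\bar z>0$. Then $\bar x_i=0$ for all $i\in Z$. Since $\nu>0$, the first identity in (2.3) gives $\Delta x_i<0<\Delta z_i$ on $Z$. But $\xi^T\Delta z=0$ and $\zeta^T\Delta x=0$, which forces $\xi=\zeta=0$, a contradiction. The case $\bar x>0$ is symmetric. Thus (ii) holds. $\square$

By (4.1), conclusions (a) and (b) are impossible for concave $\psi$, and in particular for $0<q\le1$.

Unsuccessful inputs exist unless the problem splits into one-variable problems, as the next proposition shows.

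**Proposition 4.1.** *Let $q>1$, and suppose that $\ker A$ is not spanned by a subset of $\{e_1,\dots,e_n\}$. For every $\mu_1>0$, there is a pair in $\mathscr F^0$ from which the full step with target $\mu_1$ is not strictly feasible.*

*Proof.* Choose $i$ such that $e_i$ lies neither in $\ker A$ nor in $\operatorname{range}A^T$. For $t\in(0,1)$, take the starting point with $x_i^0z_i^0=t\mu_1$ and $x_l^0z_l^0=\mu_1$ for $l\ne i$. These points are bounded by (2.1).

Suppose that all the resulting steps are strictly feasible. For $l\ne i$, (2.3) gives $x_l^1/x_l^0+z_l^1/z_l^0=2$, so $x_l^1$ and $z_l^1$ are bounded. By (4.2), $g_1\to\infty$ as $t\to0$. Hence $x_i^1$ or $z_i^1$ is unbounded. Normalizing gives $e_i\in\ker A$ or $e_i\in\operatorname{range}A^T$, a contradiction. $\square$

For instance, take $q=\frac32$, $\theta=1/(10\sqrt{2n})$ and any $\mu_0$, on any such problem with a nondegenerate optimal basis. Join the $\mu_0$-center to the point of Proposition 4.1 by a segment. By Lemma 2.1(b) and Theorem 4.2, the successful runs that start on this segment admit no common iteration bound.

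## 5. EXAMPLES

In this section, $q=\frac32$. Table 1 compares the update parameter of [2] with the best asymptotic rate $\theta^*$ for $\tau=1$. The latter is obtained by solving (3.1) and rounding.

| $n$ | $12$ | $100$ | $2000$ | $10^6$ |
|---|---|---|---|---|
| $1/(10\sqrt{2n})$ | $0.020$ | $0.0071$ | $0.0016$ | $0.000071$ |
| $\theta^*$ | $0.48$ | $0.35$ | $0.20$ | $0.05$ |

Table 1. The default update parameter and the best asymptotic rate.

On the next two problems, alternative (ii) of Theorem 4.2 cannot occur. The first failure is therefore a run that stays strictly feasible forever, with its gap bounded away from zero.

**Problem 1** (Problem 2 of [2]). Here $A\in\mathbb R^{6\times12}$ has $A_{ii}=4$, $A_{ij}=-2$ for $|i-j|=1$, and zeros elsewhere. The remaining data are

$$b=(2,0,0,0,0,0)^T,\qquad c=(-1,1,1,1,1,-1,3,1,1,1,1,1)^T,\qquad x^0=z^0=e.$$

The kernel of $A$ is spanned by $(1,2,\dots,7,0,\dots,0)^T$ and $e_8,\dots,e_{12}$. The first six columns form a nondegenerate optimal basis, with

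$$x^*=\tfrac17(6,5,4,3,2,1,0,\dots,0)^T,\qquad z^*=(0,0,0,0,0,0,4,1,1,1,1,1)^T.$$

In every step, $\Delta z_i=0$ for $i\ge8$, and these coordinates stay positive by (2.3). For $i\le7$,

$$\Delta x_i=\alpha i,\qquad\alpha=\frac{\sum_{l\le7}l\,h_l/x_l}{\sum_{l\le7}l^2z_l/x_l}.$$

If $\alpha\ge0$, then $x_+>0$. If $\alpha<0$, then $z_+>0$ by (2.3). This excludes (ii).

Now let $\mu_1\to0$, so that $h\to-\frac23xz$ in the first two steps. In the limit, the first step has $\alpha=-\frac2{15}$ and gives

$$x_i^1=\frac{15-2i}{15},\qquad z_i^1=\frac{5+2i}{15}\qquad(i\le7).$$

In the second step, the numerator of $\alpha$ is $-\frac{56}3$, and its denominator is

$$\tfrac7{13}+\tfrac{36}{11}+11+\tfrac{208}7+75+204+931<1255.$$

Thus $\Delta x_7<-\frac1{10}$, whereas $x_7^1=\frac1{15}$. By continuity, the run breaks down whenever $\mu_1$ is small enough.

The input with $\mu_0=1$ and the default $\theta$ is successful by Lemma 2.1(b). Theorem 4.2 therefore gives a value $\mu_0\in(0,1)$ for which the run with the starting point and the update parameter of [2] is strictly feasible forever and never approaches optimality. Keeping $\mu_0=1$ and increasing $\theta$ gives a value $\theta<1$ with the same property.

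**Problem 2.** Let $n\ge5$ and $a=(1+\sqrt n,1,\dots,1)^T$. Take

$$A=a^T,\qquad b=a^Te,\qquad c=e,\qquad x^0=z^0=e,\qquad\mu_0=1.$$

The first column is a nondegenerate optimal basis. Every step has $\Delta z=\alpha a$ for some scalar $\alpha$. If $\alpha\ge0$, then $z_+>0$, and otherwise $x_+>0$ by (2.3). So (ii) is excluded.

In the first step, $h=-\frac23(1-(1-\theta)^{3/2})e$. Since $a^Te/a^Ta=\frac12$,

$$z_1^1=1-\frac{1+\sqrt n}3\big(1-(1-\theta)^{3/2}\big).$$

This vanishes at

$$\theta_n=1-\Big(1-\frac3{1+\sqrt n}\Big)^{2/3}\sim\frac2{\sqrt n}.$$

By Theorem 4.2, some $\theta$ between $1/(10\sqrt{2n})$ and $\theta_n$ gives a strictly feasible run whose gap stays bounded away from zero. Hence the range of constant update parameters that are valid on all problems cannot be extended up to $\theta_n$, even if runs that lose positivity are disregarded. The order $n^{-1/4}$ of Theorem 3.1 is in general available only after an initial phase.

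## 6. CONCLUSION AND FUTURE WORK

We established two limits on improving the full-Newton step algorithm of [2] through its barrier updates. For tracking runs under (3.3), the best coefficient of $\log\frac1\varepsilon$ is the same on every problem satisfying IPC, and it has order $n^{1/4}$ for fixed $q$ and $\tau$. Without the proximity condition, for $q>1$ and a nondegenerate optimal basis, the iteration count is unbounded near every failure that can be approached by successful inputs.

Theorem 4.1 guarantees more than $K$ iterations only within a distance of order $\exp(-CK^2)$ from a failure, so it does not show that slow runs are frequent. We do not know whether the exponent $2$ is optimal, whether alternative (ii) of Theorem 4.2 ever occurs, or what the corresponding statement is for degenerate problems. Our results concern full steps and do not cover the damped variant in [2, Section 4.1]. It would also be useful to find the exact rate for transformations other than powers, and for complementarity problems.

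## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018), 140-178.

[2] N. Anane, M. Khaldi, M. Achache, An interior-point algorithm for linear optimization based on a new algebraically equivalent transformation, Appl. Set-Valued Anal. Optim. 7 (2025), 111-124.

[3] H. Bruin, R. Fokkink, G. Gu, C. Roos, On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization, Chaos 24 (2014), 043132.

[4] Z. Darvay, New interior-point algorithms in linear programming, Adv. Model. Optim. 5 (2003), 51-92.

[5] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008), 1-14.

[6] C.C. Gonzaga, The largest step path following algorithm for monotone linear complementarity problems, Math. Program. 76 (1997), 309-332.

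[7] M. Haddou, T. Migot, J. Omer, A generalized direction in interior-point method for monotone linear complementarity problems, Optim. Lett. 13 (2019), 35-53.

[8] B. Kheirfam, A. Nasrollahi, A full-Newton step interior-point method based on a class of specific algebra transformation, Fund. Inform. (2018), doi:10.3233/FI-2018-1747.

[9] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, SIAM J. Optim. 7 (1997), 34-46.

[10] K.A. McShane, Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem, SIAM J. Optim. 4 (1994), 247-261.

[11] S. Mizuno, M.J. Todd, Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math. Oper. Res. 18 (1993), 964-981.

[12] C. Roos, T. Terlaky, J.-Ph. Vial, Theory and Algorithms for Linear Optimization: An Interior Point Approach, John Wiley and Sons, Chichester, 1997.

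[13] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996), 233-252.

[14] Y. Ye, O. Güler, R.A. Tapia, Y. Zhang, A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming, Math. Program. 59 (1993), 151-162.

[15] M. Zong, Y.T. Lee, M.-C. Yue, Short-step methods are not strongly polynomial-time, arXiv:2201.02768, 2022.
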